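# Extremal Sums of Squares with Boundedly Many Terms

Claude

*Autonomous unpublished manuscript*

**Abstract.**
We construct three families of sums of squares whose number of terms is bounded independently of the degree, but which have no simple representation. For every $\rho\ge2$, a bivariate polynomial with at most 38 terms and degree $2\rho$ in the second variable needs $\rho+2$ squares, the maximum for that partial degree. For every fixed number $n\ge2$ of variables, a second family of total degree at most $2\rho$ needs on the order of $\rho^{n/2}$ squares, which matches the general upper bound up to a factor depending on $n$. The third family has degree $2\rho$ in each of $n\ge2$ variables, with $\rho$ large. In every representation, each nonzero squared polynomial contains all but at most two of the $(\rho+1)^n$ admissible monomials.

**Key words.**
Sums of Squares of Polynomials, Sparsity, Pythagoras Number, Gram Matrix, Factor Width

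## 1 Introduction

A representation
$$f(x)=\sum_{i=1}^r g_i(x)^2 \tag{1}$$
by real polynomials certifies that $f$ is nonnegative on $\mathbb R^n$. It can be computed from an LMI (linear matrix inequality) whose size is the number of monomials allowed in the $g_i$. When $f$ has few terms, one hopes for a representation with few squares, few terms in each $g_i$, or a small common support. This paper studies how much of this can be guaranteed.

Let $\mathcal F$ be the support of $f$, and $\mathcal F^e$ the set of its even vectors. The supports of the $g_i$ lie in $\mathcal G^0=\frac12\mathrm{co}(\mathcal F^e)\cap\mathbb Z^n_+$ [9]. Kojima, Kim and Waki [8] repeatedly delete a vector $\alpha$ if $2\alpha\notin\mathcal F^e$ and $\alpha$ is not the midpoint of two other remaining vectors. The final set $\mathcal G^*$ still contains every exponent used in any representation. They point out in their Section 5 that a particular representation may use only part of $\mathcal G^*$. This seems to leave room for a better method, which would inspect the coefficients, select a good representation, and give each square its own support.

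Several results encourage this hope. If $r=1$, the number of terms of $g_1$ is bounded by a function of the number of terms of $f$ [13]. A simplicial agiform that is a sum of squares is a sum of squares of binomials [10]. A univariate polynomial with $2k+1$ terms that is nonnegative on the half-line has the form $\sum_jx^j\sigma_j$, where each $\sigma_j$ is a sum of squares of degree at most $2k$ [1], and the authors of [1] ask for multivariate analogues. In the negative direction, the number of squares and their numbers of terms cannot both be bounded for positive univariate trinomials [3].

The *length* of $f$ is the least $r$ in (1). It is unbounded when $n\ge2$ [5]. For fixed $n$ and degree $2\rho$ it is $O(\rho^{n/2})$ [6]. For a bivariate polynomial of degree $2\rho$ in one of its variables it is at most $\rho+2$ [2, 12]. Scheiderer [12] obtained length $\rho+1$ for $n=2$ and total degree $2\rho$. He obtained the order $\rho^{n/2}$ for $n\ge3$ assuming a conjecture of Iarrobino and Kanev. His polynomials vanish at many generic points, and their number of terms is not controlled.

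We show that boundedly many terms already produce extremal behavior.

- **(a)** For every $\rho\ge2$, the bivariate bound $\rho+2$ is attained with at most 38 terms (Theorem 3.1).
- **(b)** For every fixed $n\ge2$, length of order $\rho^{n/2}$ is attained in total degree at most $2\rho$ with at most $6^{\lceil n/2\rceil+1}$ terms (Theorem 3.2). No conjecture is needed.
- **(c)** For every $n\ge2$ and all large $\rho$, there is a sum of squares of degree $2\rho$ in each variable, with at most $c^n$ terms, such that every nonzero $g_i$ in every representation has at least $(\rho+1)^n-2$ terms (Theorem 4.6). Here $c$ is a large absolute constant.

For the polynomials in (c), $\mathcal G^*=\mathcal G^0=\{0,\dots,\rho\}^n$, and no correct method can remove a single vector from this set.

As an illustration, here is the polynomial in (a). Put $d=\rho-1$, $N=3d+2$ and
$$A_d(x)=d(1+x^{2d-2}),\qquad \tilde A(x)=A_d(x)+x^{4d}(1+x^2),\qquad m=x^Ny-1,\qquad \Delta=1-xy.$$
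Then
$$f=1+\Delta^2\tilde A(x)+2m\Delta(1-x^dy^d)+\Delta^2m^2A_d(y). \tag{2}$$
The binomial $1-x^dy^d$ equals $\Delta\sum_{a<d}x^ay^a$. The coefficient matrix of this sum has rank $d$, and the other terms force every representation of $f$ to factor that matrix.

Section 2 collects known facts and proves a substitution lemma. Section 3 treats the number of squares, and Section 4 the number of terms in each square. Section 5 draws the consequences for $\mathcal G^0$ and $\mathcal G^*$, and Section 6 lists what remains open.

## 2 Preliminaries

### 2.1 Notation and known facts

We write $\iota=\sqrt{-1}$. A bar conjugates the coefficients of a polynomial. The symbol $\deg_{12}$ denotes total degree in the first two variables. Inequalities between vectors are componentwise, and $|\beta|$ is the sum of the coordinates of $\beta\in\mathbb Z^n_+$. An orthogonal transformation of $(g_1,\dots,g_r)$ preserves (1).

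We use the following facts.

**(F1)** In (1), the support of each $g_i$ lies in $\frac12\mathrm{co}(\mathcal F)$ (Theorem 1 of [9]).

**(F2)** Let $h\in\mathbb R[x]$ be irreducible and take both signs. Then $h$ divides every polynomial that vanishes on its real zeros (Theorem 4.5.1 of [4]). In particular, $h^2p=\sum g_i^2$ implies that $h$ divides each $g_i$.

**(F3)** The length $r$ of a sum of squares of degree at most $2\rho$ in $n$ variables satisfies $r(r+1)/2\le\binom{n+2\rho}{n}$ ([6]; see Theorem 1.4 of [12]).

**(F4)** A sum of squares of linear forms in $\rho+1$ variables over the univariate ring $\mathbb R[x]$ is a sum of $\rho+2$ such squares ([2]; see 1.7–1.10 of [12]). Hence a sum of squares in $\mathbb R[x,y]$ of degree $2\rho$ in $y$ has length at most $\rho+2$.

Finally, $A_d(x)-\sum_{a=0}^{d-1}x^{2a}$ is a nonnegative univariate polynomial, so it is a sum of squares.

### 2.2 A substitution that preserves all representations

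The next lemma removes an auxiliary variable. The idea of restricting a representation to a real curve of high degree comes from [5]. The useful point here is that the substituted polynomial can be a binomial.

**Lemma 2.1.** *Let $x=(x_1,\dots,x_n)$ with $n\ge2$. Let $P\in\mathbb R[x,z]$ and $\mu\in\mathbb R[x]$, and let $e\ge 0$ and $N$ be integers with $\deg_{12}P\le2e<N$ and $\deg_{12}\mu<N$. Put $m=x_1^N-x_2^{N+1}+\mu$. If $P(x,m)=\sum g_i^2$, then there are $G_i\in\mathbb R[x,z]$ with $P=\sum G_i^2$ and $g_i=G_i(x,m)$.*

*Proof:* The polynomial $m$ is monic of degree $N$ in $x_1$. By repeated division, every polynomial in $x$ equals $G(x,m)$ for a unique $G\in\mathbb R[x,z]$ of degree less than $N$ in $x_1$. Let $G_i$ correspond to $g_i$.

Fix real values of $x_3,\dots,x_n$ and $z$, and put $x_1=\theta\tau^{N+1}$ and $x_2=\tau^N$. As $\tau\to\infty$, the function $\tau^{-N(N+1)}(m-z)$ tends to $\theta^N-1$, locally uniformly in $\theta$. By the intermediate value theorem, we can choose $\theta(\tau)\to1$ with $m=z$. At these points,
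$$G_i(x,z)^2\le P(x,z)=O(\tau^{2e(N+1)}).$$
The monomial $x_1^ax_2^b$ is asymptotic to $\tau^{a(N+1)+bN}$, and these exponents are distinct for $0\le a<N$ and $b\ge0$. Hence every such monomial with a nonzero coefficient in the specialized $G_i$ satisfies
$$N(a+b)\le e(N+1)<N(e+1).$$
The fixed values were arbitrary, so $\deg_{12}G_i\le e$.

Now $\sum G_i^2-P$ has degree less than $N$ in $x_1$ and vanishes at $z=m$. By uniqueness it is zero. ∎

## 3 The number of squares

### 3.1 Two variables

The constant 1 in (2) raises the length by one. This device also goes back to [5].

**Theorem 3.1.** *For every $\rho\ge2$, the polynomial (2) has at most 38 terms and degree $2\rho$ in $y$. It is a sum of squares of length exactly $\rho+2$.*

*Proof:* The last three summands of (2) involve at most $12$, $8$ and $18$ monomials, including the constant monomial. The degree of $f$ is $2d+2=2\rho$ in $y$ and $2N+2$ in $x$. We have $f=1+\Delta^2F$, where
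$$F=\tilde A(x)+2mK+m^2A_d(y),\qquad K=\sum_{a<d}x^ay^a.$$
The identity
$$F=\sum_{a<d}(x^a+my^a)^2+\Big(\tilde A(x)-\sum_{a<d}x^{2a}\Big)+m^2\Big(A_d(y)-\sum_{a<d}y^{2a}\Big) \tag{3}$$
shows that $f$ is a sum of squares. By (F4), it remains to prove that (1) implies $r\ge d+3$.

On the curve $xy=1$ we have $f=1$. So the Laurent polynomials $g_i(x,1/x)$ are bounded, and hence are constants $c_i$. After an orthogonal transformation, $(c_1,\dots,c_r)=(0,\dots,0,1)$. By (F2) we can write $g_i=c_i+\Delta h_i$, and then
$$2h_r+\Delta\sum_{i=1}^rh_i^2=\Delta F. \tag{4}$$
By (F1), each $h_i$ has degree at most $N$ in $x$ and at most $d$ in $y$.

On the curve $y=x^{-N}$ we have $m=0$, and therefore $|h_i|\le2/|\Delta|+\tilde A(x)^{1/2}$ wherever $\Delta\neq0$. On this curve, $|\Delta|\to\infty$ as $x\to0$, and $\Delta\to1$ as $x\to\infty$. Thus $u_i(x)=h_i(x,x^{-N})$ is a polynomial of degree at most $2d+1$. By (F2), $m$ divides $h_i-u_i$. Comparing degrees gives
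$$h_i=u_i(x)+m\,v_i(y),\qquad \deg v_i\le d-1.$$

By (4), $\Delta$ divides $h_r$, so $u_r(x)+(x^{N-1}-1)v_r(1/x)=0$. If $v_r\ne0$, the highest exponent of the second summand is at least $N-d>2d+1$, which is impossible. Hence $h_r=0$ and $F=\sum_{i<r}h_i^2$.

Restriction to $m=0$ gives $\sum u_i^2=\tilde A$. It follows that
$$2\Big(\sum u_iv_i-K\Big)=m\Big(A_d(y)-\sum v_i^2\Big).$$
The left side has degree less than $N$ in $x$, so both sides vanish.

Write $(u_i)_{i<r}=\sum_a\boldsymbol u_ax^a$ and $(v_i)_{i<r}=\sum_{b<d}\boldsymbol v_by^b$, with coefficient vectors in $\mathbb R^{r-1}$. The identity $\sum u_iv_i=K$ says that $\boldsymbol u_a^T\boldsymbol v_b=\delta_{ab}$. Hence the $\boldsymbol v_b$ span a subspace $L$ of dimension $d$, and $\boldsymbol u_a\perp L$ for $a\ge d$.

Suppose that $r\le d+2$, so that $\dim L^\perp\le1$. Projecting onto $L$ and $L^\perp$ gives $\tilde A=\sigma+w^2$ for polynomials $\sigma$ and $w$ with $\deg\sigma\le2d-2$. Then
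$$\pm w=x^{2d+1}\sqrt{1+x^{-2}}+O(x^{-3})\qquad(x\to\infty).$$
The expansion on the right contains the nonzero term $\binom{1/2}{d+1}x^{-1}$. This is impossible for a polynomial $w$. ∎

### 3.2 Any number of variables

**Theorem 3.2.** *Let $n\ge2$ and $s\ge2$ be integers, and let $q=\lceil n/2\rceil$. There is a sum of squares $f\in\mathbb Z[x_1,\dots,x_n]$ with at most $6^{q+1}$ terms, degree at most $10qs^2$, and length at least $s^n$.*

*Proof:* For $j=1,\dots,q$, put $X_j=x_j$, $Y_j=x_{q+j}$ and $d_j=s^2$, with one exception: if $n$ is odd, put $Y_q=x_1x_q^s$ and $d_q=s$. The set $\mathcal A=\prod_j\{0,\dots,d_j-1\}$ has $s^n$ elements.

The monomials $X^\alpha Y^\beta$ with $\alpha,\beta\in\mathcal A$ are distinct. This is clear for even $n$. For odd $n$, the exponent $\alpha_q+s\beta_q$ of $x_q$ determines $\alpha_q$ and $\beta_q$, and the other exponents then determine the rest.

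Define
$$A(X)=\prod_jA_{d_j}(X_j),\qquad K=\sum_{\alpha\in\mathcal A}X^\alpha Y^\alpha,\qquad P=A(X)+2zK+z^2A(Y).$$
Expanding the product shows that $A(X)-\sum_{\alpha\in\mathcal A}X^{2\alpha}$ is a sum of squares, and likewise for $Y$. As in (3), $P$ is therefore a sum of squares. Its degree in $x$ is at most $2e$, where $e=qs^2$. Let
$$m=x_1^{2e+1}-x_2^{2e+2},\qquad \Delta=\prod_j(1-X_jY_j),\qquad f=\Delta^2P(x,m).$$
Since $\Delta K=\prod_j(1-(X_jY_j)^{d_j})$, the number of terms of $f$ is at most
$$6^q+2\cdot4^q+3\cdot6^q\le6^{q+1}.$$
Its degree is at most $2(2q+s)+6e+4\le10e$.

Suppose that $f$ is a sum of $r$ squares. Each $1-X_jY_j$ is irreducible and takes both signs. By (F2) and Lemma 2.1, $P$ is a sum of $r$ squares. These have the form $(u_i+zv_i)^2$ with $u_i,v_i\in\mathbb R[x]$, so
$$\sum u_i^2=A(X),\qquad\sum v_i^2=A(Y),\qquad\sum u_iv_i=K.$$
By (F1), $u_i=\sum_{\alpha\in\mathcal A}U_{i\alpha}X^\alpha$ and $v_i=\sum_{\beta\in\mathcal A}V_{i\beta}Y^\beta$. For $v_i$ we use that each $Y_j$ contains, with exponent one, a variable absent from the other $Y$'s. Thus half the Newton polytope of $A(Y)$ has no further integer points.

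Comparing coefficients in $\sum u_iv_i=K$ shows that $U^TV$ is the identity matrix of order $s^n$. Hence $r\ge s^n$. ∎

For $\rho\ge20q$, take $s=\lfloor\sqrt{\rho/(5q)}\rfloor$. By (F3), for fixed $n\ge2$ the largest length in degree at most $2\rho$ is $\Theta(\rho^{n/2})$, with or without the restriction to $6^{q+1}$ terms.

## 4 The number of terms in each square

Throughout this section $n\ge2$. Let $p_j$ be the $j$th prime, and put
$$\xi_{js}=\iota\,p_j^s\quad(s=1,2,3),\qquad\psi_j=\prod_{s=1}^3(x_j^2+p_j^{2s}),\qquad\psi=\prod_{j=1}^n\psi_j.$$

The construction has two phases. Phase 1 produces a triple $\boldsymbol k$ of polynomials, independent of $\rho$, such that $\boldsymbol k^T\boldsymbol k$ is divisible by $\psi^2$ and has essentially one representation. Phase 2 produces a polynomial $h$ of high degree such that $\psi h$ is sparse, while every nonzero combination of the components of $h\boldsymbol k$ is dense. The example is $f=h^2\boldsymbol k^T\boldsymbol k$.

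### 4.1 Phase 1

Call a triple $\boldsymbol k$ of real polynomials *rigid* if every representation $\boldsymbol k^T\boldsymbol k=\sum g_i^2$ has the form
$$g_i=\boldsymbol c_i^T\boldsymbol k,\qquad\boldsymbol c_i\in\mathbb R^3,\qquad\sum\boldsymbol c_i\boldsymbol c_i^T=I.$$
We start from
$$\boldsymbol\kappa(a,b,y)=\big(b(b^2-a^2y^2),\ ab^2(1-y^2),\ ay(b^2-a^2)\big)^T.$$
It satisfies
$$\boldsymbol\kappa^T\boldsymbol\kappa=(a^2+b^2)(a^4y^2+a^2b^2y^4+b^4-3a^2b^2y^2), \tag{5}$$
$$\boldsymbol\kappa(a,\iota a,y)=-a^3\big(\iota(1+y^2),\ 1-y^2,\ 2y\big)^T. \tag{6}$$
At $b=1$, (5) is a well-known identity for the Motzkin polynomial; see [11] for background.

**Lemma 4.1.** *The triple $\boldsymbol\kappa$ is rigid.*

*Proof:* By (F1), each $g_i$ is homogeneous of degree three in $(a,b)$, and at $b=1$ it uses only the monomials
$$\{1,\ a^2y^2\},\qquad\{a,\ ay^2\},\qquad\{ay,\ a^3y\},\qquad\{a^2y\}.$$
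They are grouped by the parities of their exponents. Since $g_i$ vanishes at the four points $(\pm1,1,\pm1)$, its coefficients sum to zero in each group. Thus $g_i=\boldsymbol c_i^T\boldsymbol\kappa$.

The six products $\kappa_j\kappa_l$ with $j\le l$ are linearly independent. Indeed, the mixed products lie in three different nonzero parity classes, and each of $b^6$, $a^2b^4$, $a^6y^2$ occurs in just one of the three squares. Hence $\sum\boldsymbol c_i\boldsymbol c_i^T=I$. ∎

The numbers $\omega_{js}=\xi_{js}/(1+\xi_{js})$ lie in the open upper half-plane. In new variables $u=(u_1,\dots,u_n)$ and $z=(z_1,z_2,z_3)$, define $B$ and polynomials $a,b\in\mathbb Q[u,z]$ by
$$B(u)=\prod_{j,s}(u_j-\omega_{js})^2,\qquad a+\iota b=B(u)(z_1+\iota z_2),\qquad a-\iota b=\bar B(u)(z_1-\iota z_2). \tag{7}$$

**Lemma 4.2.** *The triple $\boldsymbol\kappa(a,b,z_3)$ is rigid in the variables $(u,z)$.*

*Proof:* Consider a representation $\sum g_i(u,z)^2$. For each real $u$, the linear map $(z_1,z_2)\mapsto(a,b)$ is invertible. Lemma 4.1 therefore gives $g_i=\boldsymbol c_i(u)^T\boldsymbol\kappa(a,b,z_3)$, with real functions satisfying $\sum\boldsymbol c_i(u)\boldsymbol c_i(u)^T=I$. In particular, these functions are bounded.

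This is a polynomial identity in $z$, so we may substitute $z=(1/2,\iota/2,y)$. Then $a=\bar B/2$ and $b=\iota a$. The three polynomials in $y$ in (6) are linearly independent over $\mathbb C$. Hence $\bar B^3\boldsymbol c_i$ agrees on $\mathbb R^n$ with a polynomial vector $\boldsymbol Q$.

Since $\boldsymbol c_i$ is real, $B^3\boldsymbol Q=\bar B^3\bar{\boldsymbol Q}$. The polynomials $B$ and $\bar B$ are coprime, so $\bar B^3$ divides $\boldsymbol Q$. Thus $\boldsymbol c_i$ is a bounded polynomial vector, and is constant. ∎

We now substitute, in the order $l=1,2,3$,
$$z_l=u_1^{N_l}-u_2^{N_l+1}+\mu_l(u),\qquad(N_1,N_2,N_3)=(73,517,3181),$$
where $\mu_l$ is any real polynomial of degree at most 8 in each variable. Before the three substitutions, $\deg_{12}$ of the sum of squares is at most $6\cdot12=72$, $6\cdot86=516$ and $6\cdot530=3180$, respectively. By Lemma 2.1, the resulting triple $\tilde{\boldsymbol k}(u)$ is rigid. Its degree in each variable is at most $3\cdot524+2\cdot3182$, which is less than $D=8000$. Put
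$$\boldsymbol k(x)=\prod_j(1+x_j)^D\ \tilde{\boldsymbol k}\Big(\frac{x_1}{1+x_1},\dots,\frac{x_n}{1+x_n}\Big). \tag{8}$$

This transformation is a linear bijection on the polynomials of degree at most $D$ in each variable. It respects products when $2D$ is used for the product. By (F1), $\boldsymbol k$ is therefore rigid.

By (5) and (7), $B\bar B$ divides $\tilde{\boldsymbol k}^T\tilde{\boldsymbol k}$. Under (8) we have $(1+x_j)(u_j-\omega_{js})=(x_j-\xi_{js})/(1+\xi_{js})$. Hence
$$\boldsymbol k^T\boldsymbol k=\psi^2C \tag{9}$$
for a polynomial $C$ of degree at most $2D$ in each variable.

It remains to choose the $\mu_l$. A *pattern* is an element $\pi\in\{0,*,\infty\}^n$, and a *corner* is a pattern with no entry $*$. Let $\boldsymbol k^\pi$ be obtained from $\boldsymbol k$ by replacing each exponent $\beta_j$ with $D-\beta_j$ whenever $\pi_j=\infty$. We define labelled *test vectors* in $\mathbb C^3$.

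- For a pattern $\pi$ that is not a corner and $s\in\{1,2,3\}$, $\boldsymbol v(\pi,s)$ is the value of $\boldsymbol k^\pi$ at the point with $x_j=\xi_{js}$ if $\pi_j=*$, and $x_j=0$ otherwise.
- For a corner $\pi$ and $|\beta|\le2$, $\boldsymbol v(\pi,\beta)$ is the coefficient of $x^\beta$ in $\boldsymbol k^\pi$.

**Lemma 4.3.** *The $\mu_l$ can be chosen with rational coefficients so that any three test vectors with distinct labels are linearly independent.*

*Proof:* There are finitely many determinants, and each is a polynomial in the coefficients of the $\mu_l$. It suffices to show that each one is nonzero for some complex coefficients.

The triple $\boldsymbol k^\pi$ is given by (8), with $1/(1+x_j)$ in place of $x_j/(1+x_j)$ when $\pi_j=\infty$. So the test vectors depend on the Taylor polynomials of order two of $\tilde{\boldsymbol k}$ at the points of $\{0,1\}^n$, and on its values at distinct other points of the grid $\prod_j\{0,1,\omega_{j1},\omega_{j2},\omega_{j3}\}$.

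A univariate polynomial of degree at most 8 can have arbitrary Taylor polynomials of order two at 0 and 1, and arbitrary values at three further points. Taking tensor products, we can prescribe all the corresponding data of $z_1,z_2,z_3$ independently.

At a point of $\{0,1\}^n$, both $B$ and $\bar B$ are nonzero. Hence the Taylor data of $(a,b,z_3)$ there are arbitrary. The Jacobian determinant of $\boldsymbol\kappa$ at $(2,1,0)$ is 18. By the inverse function theorem, the tuple of test vectors of that corner ranges over a set with nonempty interior.

At the other grid points, $B=0$ and $\bar B\ne0$. Hence $b=\iota a$, while $a$ and $z_3$ are arbitrary. By (6), the test vector ranges over a set that spans $\mathbb C^3$.

The choices at different points are independent. By multilinearity, the determinant of three test vectors with distinct labels cannot vanish for all of them. ∎

From now on $\boldsymbol k\in\mathbb Q[x]^3$ is fixed as in Lemma 4.3.

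### 4.2 Phase 2

We first need a lemma on the coefficients of a product. A set $\mathcal S\subset\mathbb Z^n_+$ is a *lower set* if $0\le\beta\le\alpha\in\mathcal S$ implies $\beta\in\mathcal S$. Given vectors $\boldsymbol k_\beta$ and indeterminates $h_\gamma$, both indexed by $\mathbb Z^n_+$, put
$$\boldsymbol w_\alpha=\sum_{0\le\beta\le\alpha}h_{\alpha-\beta}\boldsymbol k_\beta,\qquad\Omega(\mathcal S,\mathcal A)=\bigwedge_{\beta\in\mathcal S}\boldsymbol k_\beta\ \wedge\bigwedge_{\alpha\in\mathcal A}\boldsymbol w_\alpha.$$
The exterior products are taken in any fixed order.

**Lemma 4.4.** *Let $\mathcal S$ be a finite lower set and $\mathcal A\subset\mathbb Z^n_+\setminus\mathcal S$ a finite set. Some coefficient of $\Omega(\mathcal S,\mathcal A)$, as a polynomial in the $h_\gamma$, equals $\pm\bigwedge_{\beta\in\mathcal S'}\boldsymbol k_\beta$ for a lower set $\mathcal S'$ with $\#\mathcal S+\#\mathcal A$ elements.*

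*Proof:* We use induction on $\#\mathcal A$, the empty case being trivial. Delete from each $\boldsymbol w_\alpha$ the terms with $\beta\in\mathcal S$. This does not change $\Omega(\mathcal S,\mathcal A)$. Call a vector *minimal* if it is a minimal element of $\mathbb Z^n_+\setminus\mathcal S$.

If some $\alpha\in\mathcal A$ is minimal, then $\boldsymbol w_\alpha$ has become $h_0\boldsymbol k_\alpha$. Thus $\Omega(\mathcal S,\mathcal A)=\pm h_0\,\Omega(\mathcal S\cup\{\alpha\},\mathcal A\setminus\{\alpha\})$, and induction applies.

Otherwise, let $\gamma$ be the lexicographically largest difference $\alpha-\beta$ with $\alpha\in\mathcal A$, $0\le\beta\le\alpha$ and $\beta\notin\mathcal S$. Let $\mathcal A'$ be the set of $\alpha$ for which this difference is attained. By the choice of $\gamma$, the vectors $\alpha-\gamma$ with $\alpha\in\mathcal A'$ are minimal. Hence $\mathcal S_1=\mathcal S\cup(\mathcal A'-\gamma)$ is a lower set disjoint from $\mathcal A$.

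The indeterminate $h_\gamma$ now occurs only in the $\boldsymbol w_\alpha$ with $\alpha\in\mathcal A'$, where its coefficient is $\boldsymbol k_{\alpha-\gamma}$. So the coefficient of $h_\gamma^{\#\mathcal A'}$ in $\Omega(\mathcal S,\mathcal A)$ is $\pm\Omega(\mathcal S_1,\mathcal A\setminus\mathcal A')$, and induction applies again. ∎

Let $\rho\ge8D$, $d=\rho-D$ and $E=3D+6$. Let $W_j$ be the space of real polynomials $\eta(x_j)$ of degree at most $d$ such that $\psi_j\eta$ has no term with exponent in $[E,d-E]$. Let $W$ be the span of the products $\eta_1(x_1)\cdots\eta_n(x_n)$ with $\eta_j\in W_j$. This space has a rational basis, and
$$\psi h\text{ has at most }(2E+6)^n\text{ terms for every }h\in W. \tag{10}$$
For $h$ in the complexification $W_{\mathbb C}$, let $\boldsymbol w_\alpha(h)\in\mathbb C^3$ be the coefficient of $x^\alpha$ in $h\boldsymbol k$.

**Lemma 4.5.** *For any three distinct exponents $\alpha\in\{0,\dots,\rho\}^n$, there is an $h\in W_{\mathbb C}$ for which the three vectors $\boldsymbol w_\alpha(h)$ are linearly independent.*

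*Proof:* For each $j$, choose $T_j\in\{0,D,2D,3D\}$ so that none of the three numbers $\min(\alpha_j,\rho-\alpha_j)$ lies in $[T_j,T_j+D)$. Give each $\alpha$ the pattern whose $j$th entry is $0$ if $\alpha_j<T_j$, is $\infty$ if $\alpha_j>\rho-T_j$, and is $*$ otherwise.

The complexification of $W_j$ contains polynomials of three types:

- type $0$: the monomials $x_j^\gamma$ with $0\le\gamma<T_j$;
- type $\infty$: the monomials $x_j^\gamma$ with $d-T_j<\gamma\le d$;
- type $*$: the sums $\Gamma_{js}=\sum_{\gamma=T_j}^{d-T_j}\xi_{js}^{-\gamma}x_j^\gamma$ for $s=1,2,3$.

For the last type, note that $(x_j-\xi_{js})\Gamma_{js}$ has only the exponents $T_j$ and $d-T_j+1$, and that $\psi_j/(x_j-\xi_{js})$ has degree five.

Let $W^\pi\subset W_{\mathbb C}$ be spanned by the products whose $j$th factor has type $\pi_j$. The vector $\boldsymbol w_\alpha(h)$ involves only the coefficients $h_\gamma$ with $\alpha_j-D\le\gamma_j\le\alpha_j$. Take $h=\sum_\pi h^\pi$ with $h^\pi\in W^\pi$. By the choice of the $T_j$, we have $\boldsymbol w_\alpha(h)=\boldsymbol w_\alpha(h^\pi)$, where $\pi$ is the pattern of $\alpha$.

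Fix a pattern $\pi$ that occurs, and let $\alpha^1,\dots,\alpha^\nu$ be the exponents having it. We claim that the linear span of the values of
$$\boldsymbol w_{\alpha^1}(h)\wedge\dots\wedge\boldsymbol w_{\alpha^\nu}(h)\qquad(h\in W^\pi) \tag{11}$$
contains the exterior product of $\nu$ test vectors of pattern $\pi$ with distinct labels. The $h^\pi$ can be chosen independently, so the lemma follows from this claim, multilinearity and Lemma 4.3.

The coefficients of a polynomial map lie in the span of its values, so it suffices to find a suitable coefficient of (11). Reverse the exponents in the coordinates with $\pi_j=\infty$, using $d$ for $h$, $D$ for $\boldsymbol k$ and $\rho$ for $\alpha$. This replaces $\boldsymbol k$ by $\boldsymbol k^\pi$ and type $\infty$ by type $0$.

If $\pi$ is a corner, all coefficients of $h$ that occur in (11) are free. The claim follows from Lemma 4.4 with $\mathcal S=\emptyset$, because every element $\beta$ of a lower set with at most three elements has $|\beta|\le2$.

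If $\pi$ is not a corner, write $\alpha^l=(\beta^l,\delta^l)$, where $\delta^l$ consists of the coordinates with $\pi_j=*$. Number the exponents so that equal $\beta^l$ are consecutive. Take
$$h=\sum_{s=1}^\nu t_s\,x^{\beta^s}\prod_{j:\,\pi_j=*}\Gamma_{js}.$$
Let $\boldsymbol k_{\beta,s}$ be the coefficient of $x^\beta$ in $\boldsymbol k^\pi$ after setting $x_j=\xi_{js}$ for all $j$ with $\pi_j=*$. It is zero unless $\beta\ge0$, and $\boldsymbol k_{0,s}=\boldsymbol v(\pi,s)$. Then
$$\boldsymbol w_{\alpha^l}(h)=\iota^{-|\delta^l|}\sum_{s=1}^\nu t_s\lambda_l^s\,\boldsymbol k_{\beta^l-\beta^s,\,s},\qquad\lambda_l=\prod_{j:\,\pi_j=*}p_j^{-\delta^l_j}.$$

A permutation $\sigma$ contributes to the coefficient of $t_1\cdots t_\nu$ in (11) only if $\beta^l\ge\beta^{\sigma(l)}$ for all $l$. Summing over $l$ shows that equality must then hold throughout. Up to a power of $\iota$, this coefficient is therefore
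$$\det(\Theta)\ \boldsymbol v(\pi,1)\wedge\dots\wedge\boldsymbol v(\pi,\nu),$$
where $\Theta_{ls}=\lambda_l^s$ if $\beta^l=\beta^s$, and $\Theta_{ls}=0$ otherwise.

The matrix $\Theta$ is block diagonal. Within a block the $\delta^l$ are distinct, so the $\lambda_l$ are distinct by unique factorization. Each block is thus a nonsingular Vandermonde matrix with rescaled rows. Hence $\det\Theta\ne0$, and the claim follows. ∎

We can now combine the two phases.

**Theorem 4.6.** *There is an absolute constant $c$ with the following property. For all $n\ge2$ and $\rho\ge64000$, there is a sum of three squares $f\in\mathbb Z[x_1,\dots,x_n]$, of degree $2\rho$ in each variable and with at most $c^n$ terms, such that in every representation (1):*

*(i) each nonzero $g_i$ contains all but at most two of the monomials $x^\alpha$ with $\alpha\in\{0,\dots,\rho\}^n$;*

*(ii) each of these monomials occurs in some $g_i$.*

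*Proof:* By Lemma 4.5, for all $h$ in a nonempty Zariski open subset of $W_{\mathbb C}$, any three of the vectors $\boldsymbol w_\alpha(h)$ are linearly independent.

The space $W$ contains $(x_1\cdots x_n)^d+x_1+1$. As a polynomial in $x_2$, it is primitive and satisfies Eisenstein's criterion at $x_1+1$. So it is irreducible over $\mathbb C$, and its total degree $nd$ is the largest in $W$. The reducible forms of degree $nd$, together with zero, form a Zariski closed set. By homogenization, irreducibility therefore holds on a nonempty Zariski open subset of $W_{\mathbb C}$.

Since $x_1\in W$, the members of $W$ that take both signs form a nonempty open set in the usual topology. The rational points of this set are Zariski dense in $W_{\mathbb C}$. We can thus choose a rational $h\in W$ that is irreducible, takes both signs, and has any three of the $\boldsymbol w_\alpha(h)$ independent.

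Using (9), put
$$f=h^2\,\boldsymbol k^T\boldsymbol k=(\psi h)^2C,$$
and scale $h$ so that $f$ has integer coefficients. By (10), $f$ has at most $c^n$ terms, where $c=(2E+6)^2(2D+1)<10^{14}$.

By (F2) and the rigidity of $\boldsymbol k$, every representation of $f$ has the form
$$g_i=h\,\boldsymbol c_i^T\boldsymbol k=\sum_\alpha\big(\boldsymbol c_i^T\boldsymbol w_\alpha(h)\big)x^\alpha,\qquad\sum\boldsymbol c_i\boldsymbol c_i^T=I. \tag{12}$$
A nonzero $\boldsymbol c_i$ is orthogonal to at most two of the $\boldsymbol w_\alpha(h)$, which proves (i). Moreover, $\sum_i(\boldsymbol c_i^T\boldsymbol w_\alpha(h))^2=\|\boldsymbol w_\alpha(h)\|^2>0$. This proves (ii), and shows that the degree of $f$ in each variable is exactly $2\rho$. ∎

## 5 Consequences for $\mathcal G^0$ and $\mathcal G^*$

The *factor width* of a positive semidefinite matrix is the least $k$ for which it is a sum of positive semidefinite matrices, each supported on a principal submatrix of order at most $k$. A Gram matrix of factor width at most $k$ corresponds to a representation by squares of polynomials with at most $k$ terms [7].

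**Corollary 5.1.** *For the polynomial of Theorem 4.6, $\mathcal G^0=\mathcal G^*=\{0,\dots,\rho\}^n$, and no proper subset supports a representation. In this monomial basis, the positive semidefinite Gram matrix is unique. It has rank three and factor width at least $(\rho+1)^n-2$.*

*Proof:* We have $\mathcal G^*\subset\mathcal G^0\subset\{0,\dots,\rho\}^n$, and $\mathcal G^*$ contains every exponent used in a representation (Corollary 3.2 of [8]). The first assertion follows from (ii). By (12), every positive semidefinite Gram matrix has entries $\boldsymbol w_\alpha(h)^T\boldsymbol w_\beta(h)$. The bound on factor width follows from (i). ∎

Thus the LMI in the monomial basis becomes infeasible if one monomial is removed. It also becomes infeasible if its matrix variable is split into principal blocks of order less than $(\rho+1)^n-2$, even overlapping ones.

The next statement shows that "two" in Theorem 4.6 cannot be replaced by "zero".

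**Proposition 5.2.** *Let $f\ne0$ be a sum of squares with at most $t$ terms and degree at most $2\rho$ in each variable. If $(\rho+1)^n$ exceeds a bound depending only on $t$, then $f$ has a representation in which some nonzero $g_i$ has fewer than $(\rho+1)^n$ terms.*

*Proof:* Take any representation. If two of the $g_i$ are linearly independent, a rotation removes the constant term from one of them and leaves it nonzero.

Otherwise $f=g^2$. Schinzel [13] bounds the number of terms of a univariate complex polynomial by a function of the number of terms of its square. Apply this after a Kronecker substitution that keeps the monomials of $g$ distinct. ∎

## 6 Concluding remarks

For every fixed $n\ge2$, a sufficiently large constant number of terms can force the largest possible order of the number of squares. It can also force every square to be almost completely dense. In this worst-case sense, the support computed in [8] cannot be improved, even by a method that uses the coefficients and searches over all representations.

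The results concern exact representations, and the bounds on supports concern the monomial basis. The examples are specially constructed, so they do not conflict with the reductions reported in [8] for random supports.

Several questions remain. The constant $c$ was not optimized, and the least numbers of terms for which these phenomena occur are not determined here. Theorem 3.2 gives the order of the length in terms of total degree, but not the leading constant. We also do not know whether "two" in Theorem 4.6 can be replaced by "one".
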